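# A Short Proof of the Global Markov Property for Cancellative Independence Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directed graphs with μ-separation describe asymmetric independence between the coordinates of a stochastic process. Mogensen, Malinsky, and Hansen (2018) proved that the pairwise and global Markov properties of such a graph are equivalent for cancellative independence models with certain graphoid properties. We give a short, self-contained proof of their theorem. A given separation is first enlarged, after which the superfluous conditioning nodes can be cancelled one by one, in any order and always by the same step. The only operation needed on walks is to append an edge. The same enlargement gives the global Markov property of local independence from a single application of Bayes' formula.

## 1 INTRODUCTION

Constraint-based causal learning relies on a global Markov property, which turns separations in a graph into independences. For dynamical systems a natural notion of independence is the local independence of Schweder (1970). Its graph is defined by pairwise statements in which all other processes are conditioned on. When some processes are unobserved, one needs to pass from these statements to statements with smaller conditioning sets.

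Didelez (2000, 2006, 2008) did this for counting processes and δ-separation, adapting the reverse induction used for undirected graphs (Pearl and Paz, 1987; Lauritzen, 1996). Mogensen et al. (2018, Theorem 8) obtained an abstract theorem for μ-separation, based on a property they call cancellation. Theirs is the only proof of that theorem known to us. It first establishes graphoid properties of μ-separation and four further lemmas. It then runs a reverse induction over all separations, with three main cases depending on how the next node is placed in the graph. Later Markov properties for local independence use the structure of particular processes: Mogensen and Hansen (2022) use filtering equations for Ornstein-Uhlenbeck processes, and Boeken and Mooij (2026) use time-split systems of stochastic differential equations.

In this paper, we prove the theorem of Mogensen et al. (2018) in full generality (Theorem 6). We fix one separation and replace its two sides by larger sets $S$ and $T$, which then never change. The statement about $S$ and $T$ supplies one of the two premises for its own cancellation, and the local Markov property supplies the other. This removes the case analysis and the need for any graphoid property of μ-separation.

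Several ingredients are known. The step from the pairwise to the local property is the usual intersection argument; see Didelez (2006, Corollary 4.7) and, for time series, Eichler (2012). Enlarging two separated sets is a familiar device for symmetric separation (Lauritzen, 1996; Eichler, 2011). Sorting reachable nodes by the direction of arrival is the idea behind the algorithm of Geiger et al. (1990) and the Bayes-ball algorithm of Shachter (1998). Our contribution is a choice of $S$ and $T$ for which cancellation can be iterated.

Section 3 contains the whole proof. Section 4 is a separate application to stochastic processes, for which one technical lemma is proved in the supplementary material.

## 2 A SMALL DYNAMICAL SYSTEM

To illustrate the idea, consider five processes, each of which evolves according to its own past and that of its parents in the graph

$$\alpha \to \gamma \to \delta \rightleftarrows \beta, \qquad \alpha \to \varepsilon \leftarrow \beta .$$

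We would like to derive $\langle \alpha, \beta \mid \gamma\rangle$, which says that the past of $\alpha$ is irrelevant for the evolution of $\beta$ once the past of $\gamma$ is known. We replace the target $\beta$ by $T=\{\beta,\delta\}$ and derive, in turn,

$$\langle \alpha, T \mid \{\gamma,\delta,\beta\}\rangle, \qquad \langle \alpha, T \mid \{\gamma,\delta\}\rangle, \qquad \langle \alpha, T \mid \gamma\rangle .$$

The first statement holds because it conditions on every parent of $T$. The other two follow by cancellation, defined below. To cancel $\delta$ in the last step one needs $\langle \alpha,\delta \mid \{\gamma,\delta\}\rangle$. This is not immediate, since the parent $\beta$ of $\delta$ has already been removed. However, $\delta\in T$, so it is part of the second statement. The general proof works in the same way.

## 3 INDEPENDENCE MODELS

We use the definitions of Mogensen et al. (2018). Let $V$ be a finite set. An *independence model* $\mathcal I$ is any collection of triples $\langle A,B\mid C\rangle$ of subsets of $V$. The three subsets may overlap, and we often write $\alpha$ for $\{\alpha\}$. The following properties will be needed.

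- Left redundancy: $\langle A,B\mid A\rangle\in\mathcal I$
- Left decomposition: $\langle A,B\mid C\rangle\in\mathcal I,\ D\subseteq A \Rightarrow \langle D,B\mid C\rangle\in\mathcal I$
- Left weak composition: $\langle A,B\mid C\rangle\in\mathcal I,\ D\subseteq C \Rightarrow \langle A\cup D,B\mid C\rangle\in\mathcal I$
- Left intersection: $\langle A,B\mid C\rangle,\langle C,B\mid A\rangle\in\mathcal I \Rightarrow \langle A\cup C,B\mid A\cap C\rangle\in\mathcal I$
- Right decomposition: $\langle A,B\mid C\rangle\in\mathcal I,\ D\subseteq B \Rightarrow \langle A,D\mid C\rangle\in\mathcal I$
- Right composition: $\langle A,B\mid C\rangle,\langle A,D\mid C\rangle\in\mathcal I \Rightarrow \langle A,B\cup D\mid C\rangle\in\mathcal I$
- Empty target: $\langle A,\emptyset\mid C\rangle\in\mathcal I$

**Definition 1** (Cancellation). Let $A$, $C$, and $\{\delta\}$ be disjoint. The sets $A$ and $\{\delta\}$ *factorize* w.r.t. $C$ if $C$ is the disjoint union of two possibly empty sets $C_1$ and $C_2$ with

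(i) $\langle A,\ C_1\cup\{\delta\}\mid C\cup\{\delta\}\rangle\in\mathcal I$,

(ii) $\langle \delta,\ C_2\cup A\mid C\cup A\rangle\in\mathcal I$.

The model is *cancellative* if, in this situation and for every $B\subseteq V$,

$$\langle A,B\mid C\cup\{\delta\}\rangle\in\mathcal I\ \Rightarrow\ \langle A,B\mid C\rangle\in\mathcal I .$$

### 3.1 DIRECTED GRAPHS

Let $\mathcal D$ be a directed graph (DG) on $V$, in which cycles and loops are allowed. We write $\mathrm{pa}(B)$ for the set of all $\alpha$ with $\alpha\to\beta$ for some $\beta\in B$. This set may intersect $B$. The set $\mathrm{an}(C)$ consists of $C$ and all nodes with a directed path into $C$.

The edge $\alpha\to\beta$ has its *tail* at $\alpha$ and its *head* at $\beta$. A *walk* may traverse edges, including loops, in either direction, and it may repeat nodes and edges. It is *trivial* if it has no edges. An interior occurrence of a node is a *collider* if both neighboring edges have their heads there, and a *non-collider* otherwise. A walk *ends with a head* if it is non-trivial and its last edge is traversed from tail to head.

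#### 3.1.1 μ-separation

**Definition 2** (μ-separation). Fix $A,C\subseteq V$. Call a possibly trivial walk *open* if it starts in $A\setminus C$, all its colliders are in $\mathrm{an}(C)$, and none of its non-colliders is in $C$. An open walk that ends with a head is *μ-connecting*. We write $A\perp_\mu B\mid C$ if no μ-connecting walk ends in $B$.

#### 3.1.2 Enlarging a separation

For fixed $A$ and $C$, define

$$
\begin{aligned}
S&=\{\nu\in V\setminus C : \text{some open walk ends at } \nu \text{ without a head}\},\\
T&=\{\nu\in V : \text{no open walk ends at } \nu \text{ with a head}\},\\
R&=T\setminus(S\cup C).
\end{aligned}
$$

Trivial walks show that $A\setminus C\subseteq S$, and $A\perp_\mu B\mid C$ means exactly that $B\subseteq T$. The sets $S$, $C$, and $R$ are disjoint. In Section 2, $S=\{\alpha\}$ and $R=T=\{\beta,\delta\}$.

**Lemma 3.** These sets satisfy

$$\mathrm{pa}(T)\subseteq C\cup R, \tag{1}$$

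$$\mathrm{pa}\big(S\cup(C\setminus T)\big)\subseteq C\cup S. \tag{2}$$

*Proof.* Consider an edge $\nu\to\rho$ with $\nu\notin C$.

If $\nu\notin R$, then $\nu\in S$ or $\nu\notin T$, so some open walk ends at $\nu$. Appending $\nu\to\rho$ keeps it open, since the new edge has its tail at $\nu\notin C$. Hence $\rho\notin T$, which proves (1).

If $\rho\in S$, take an open walk ending at $\rho$ without a head. If $\rho\in C\setminus T$, take one ending at $\rho$ with a head. Append $\rho\leftarrow\nu$. In the first case $\rho$ becomes a non-collider outside $C$, or is the initial node. In the second it becomes a collider in $C$. The new walk is thus open and ends at $\nu$ without a head. Hence $\nu\in S$, which proves (2). □

### 3.2 MARKOV PROPERTIES

**Definition 4.** Relative to $\mathcal D$, the model $\mathcal I$ has

- the *pairwise* Markov property if $\langle\alpha,\beta\mid V\setminus\{\alpha\}\rangle\in\mathcal I$ whenever $\alpha\notin\mathrm{pa}(\beta)$,
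- the *local* Markov property if $\langle A,B\mid C\rangle\in\mathcal I$ whenever $\mathrm{pa}(B)\subseteq C$,
- the *global* Markov property if $\langle A,B\mid C\rangle\in\mathcal I$ whenever $A\perp_\mu B\mid C$.

**Lemma 5.** Under the seven properties listed above, the pairwise Markov property implies the local one.

*Proof.* By left decomposition, right composition, and the empty target property, it suffices to show that $\langle V,\beta\mid C\rangle\in\mathcal I$ when $\mathrm{pa}(\beta)\subseteq C$. We use downward induction on $C$. The case $C=V$ is left redundancy. Otherwise choose $\alpha\notin C$. Then

$$\langle V\setminus\{\alpha\},\beta\mid C\cup\{\alpha\}\rangle\in\mathcal I,\qquad \langle C\cup\{\alpha\},\beta\mid V\setminus\{\alpha\}\rangle\in\mathcal I .$$

The first statement follows from the induction hypothesis and left decomposition, and the second from the pairwise property and left weak composition. Left intersection gives $\langle V,\beta\mid C\rangle\in\mathcal I$. □

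The next result is Theorem 8 of Mogensen et al. (2018). Their statement also assumes left weak union, which is not needed.

**Theorem 6.** Let $\mathcal I$ be a cancellative independence model with the seven properties listed above. Relative to any DG, the pairwise and global Markov properties of $\mathcal I$ are equivalent.

*Proof.* A μ-connecting walk from $\alpha$ to $\beta$ given $V\setminus\{\alpha\}$ ends with an edge $\nu\to\beta$. Here $\nu$ is the initial node or a non-collider, so $\nu=\alpha$ and $\alpha\in\mathrm{pa}(\beta)$. Hence the global property implies the pairwise one.

Now assume the pairwise property, and thus by Lemma 5 the local one. Let $A\perp_\mu B\mid C$, and take $S$, $T$, $R$ as in Section 3.1.2. We claim that

$$\langle S,T\mid K\rangle\in\mathcal I\qquad\text{whenever } C\subseteq K\subseteq C\cup R. \tag{3}$$

For $K=C\cup R$ this follows from (1) and the local property. For smaller $K$, choose any $\delta\in R\setminus K$. By downward induction, $\langle S,T\mid K\cup\{\delta\}\rangle\in\mathcal I$. The sets $S$, $K$, and $\{\delta\}$ are disjoint. Since $R\subseteq T$, we have $\delta\in T$, and $K$ is the disjoint union of $K\cap T$ and $C\setminus T$. Moreover,

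(i) $\langle S,\ (K\cap T)\cup\{\delta\}\mid K\cup\{\delta\}\rangle\in\mathcal I$ by the induction hypothesis and right decomposition,

(ii) $\langle \delta,\ (C\setminus T)\cup S\mid K\cup S\rangle\in\mathcal I$ by (2) and the local property.

So $S$ and $\{\delta\}$ factorize w.r.t. $K$, and cancellation gives (3).

Take $K=C$ in (3). As $A\setminus C\subseteq S$ and $B\subseteq T$, left and right decomposition give $\langle A\setminus C,B\mid C\rangle\in\mathcal I$. Left weak composition then gives $\langle A,B\mid C\rangle\in\mathcal I$. □

## 4 LOCAL INDEPENDENCE

Mogensen et al. (2018) apply their theorem to stochastic processes by showing that a factorization of the distribution implies cancellation. With Lemma 3, the resulting global Markov property can also be reached directly, without any induction.

Let $X=(X^\alpha)_{\alpha\in V}$ and $\lambda=(\lambda^\alpha)_{\alpha\in V}$ be càdlàg processes on $(\Omega,\mathcal F,P)$, indexed by $[0,\tau]$, with $\lambda$ integrable. Let $\mathcal H_t^A$ be the completion of $\sigma(X_s^\alpha : s\le t,\ \alpha\in A)$. Put $\mathcal F_t^A=\bigcap_{u>t}\mathcal H_u^A$ for $t<\tau$ and $\mathcal F_\tau^A=\mathcal H_\tau^A$, and write $\lambda_t^{A,\beta}=E(\lambda_t^\beta\mid\mathcal F_t^A)$.

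**Definition 7.** The *local independence model* consists of the triples $\langle A,B\mid C\rangle$ for which $\lambda^{A\cup C,\beta}$ is $\mathcal F^C$-adapted for all $\beta\in B$. The *local independence graph* omits the edge $\alpha\to\beta$ exactly when $\langle\alpha,\beta\mid V\setminus\{\alpha\}\rangle$ is in this model.

**Definition 8.** The measure $P$ *λ-factorizes* if there are strictly positive measurable functionals $\psi_t^\alpha$ such that, for all $A$ and $t$,

$$\frac{dP}{dQ_t^A}=\frac1{Z_t^A}\prod_{\alpha\in A}\psi_t^\alpha\big((\lambda_s^{A,\alpha})_{s\le t},(X_s^\alpha)_{s\le t}\big).$$

Here $Z_t^A$ is a constant, and $Q_t^A$ is a probability measure under which the paths $(X_s^\alpha)_{s\le t}$, $\alpha\in A$, are independent.

Call $t$ *regular* if $\mathcal F_t^A=\mathcal H_t^A$ for all $A$. In particular, $\tau$ is regular.

**Lemma 9.** At most countably many times fail to be regular.

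**Theorem 10.** Suppose that $P$ λ-factorizes. The local independence model has the global Markov property relative to every DG for which each $\lambda^{V,\beta}$ is $\mathcal F^{\mathrm{pa}(\beta)}$-adapted. The local independence graph is such a DG if $\mathcal F_t^A\cap\mathcal F_t^C=\mathcal F_t^{A\cap C}$ for all $A$, $C$, and $t$.

The use of Bayes' formula below is taken from Mogensen et al. (2018, proof of Theorem 14), with the set $R$ in place of a single node. Didelez (2008, Section 3.3) gives a related likelihood factorization for point processes.

*Proof.* Let $A\perp_\mu B\mid C$, and take $S$, $T$, $R$ as before. Split $U=S\cup C\cup R$ into the disjoint sets $U_1=R\cup(C\cap T)$ and $U_2=S\cup(C\setminus T)$. By Lemma 3,

$$U_1\cup\mathrm{pa}(U_1)\subseteq C\cup R,\qquad U_2\cup\mathrm{pa}(U_2)\subseteq C\cup S .$$

For $\alpha\in U$ we thus have $\mathrm{pa}(\alpha)\subseteq U$, so $\lambda^{U,\alpha}$ is a version of $\lambda^{V,\alpha}$ and is $\mathcal F^{\mathrm{pa}(\alpha)}$-adapted. Put $Q=Q_t^U$. Grouping the factors over $U_1$ and $U_2$ gives $dP/dQ=\Psi_1\Psi_2$, where $\Psi_1>0$ is $\mathcal F_t^{C\cup R}$-measurable and $\Psi_2>0$ is $\mathcal F_t^{C\cup S}$-measurable. In particular, $P$ and $Q$ have the same null sets.

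Suppose that $t$ is regular. Then $\mathcal F_t^{C\cup S}=\mathcal F_t^C\vee\mathcal F_t^S$, and $\mathcal F_t^S$ is independent of $\mathcal F_t^{C\cup R}$ under $Q$. Let $Y\ge0$ be $P$-integrable and $\mathcal F_t^{C\cup R}$-measurable. The factor $\Psi_2$ cancels in Bayes' formula, which leaves

$$E(Y\mid\mathcal F_t^{C\cup S})=\frac{E_Q(Y\Psi_1\mid\mathcal F_t^{C\cup S})}{E_Q(\Psi_1\mid\mathcal F_t^{C\cup S})}=\frac{E_Q(Y\Psi_1\mid\mathcal F_t^{C})}{E_Q(\Psi_1\mid\mathcal F_t^{C})}.$$

The right-hand side is $\mathcal F_t^C$-measurable. By linearity,

$$E(Y\mid\mathcal F_t^{C\cup S})=E(Y\mid\mathcal F_t^{C}) \tag{4}$$

for all integrable $\mathcal F_t^{C\cup R}$-measurable $Y$. If $t$ is not regular, Lemma 9 provides regular times $u_n\downarrow t$. Applying (4) to $Y$ at these times and using reverse martingale convergence gives (4) at $t$.

For $\beta\in B\subseteq T$, inclusion (1) allows the choice $Y=\lambda_t^{V,\beta}$. Hence $\lambda_t^{C\cup S,\beta}=\lambda_t^{C,\beta}$ almost surely. Since $C\subseteq A\cup C\subseteq C\cup S$, the tower property gives $\lambda_t^{A\cup C,\beta}=\lambda_t^{C,\beta}$ almost surely. This proves the first assertion.

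In the local independence graph, $\lambda_t^{V,\beta}$ is $\mathcal F_t^{V\setminus\{\alpha\}}$-measurable for every $\alpha\notin\mathrm{pa}(\beta)$. Intersecting these σ-algebras proves the second assertion. □

## 5 CONCLUSION AND DISCUSSION

We have derived the equivalence of the pairwise and global Markov properties from the local Markov property, two inclusions between parent sets, and one repeated cancellation step. The proof also shows what each assumption is for. Left redundancy, left intersection, right composition, and the empty target property are used only to reach the local property. From there, decomposition, left weak composition, and cancellation suffice.

In many models the drifts or intensities are specified as functionals of the parent processes, so the local property holds by construction. Theorem 10 then requires no condition on intersections of filtrations. It still requires λ-factorization. For conditions ensuring this in Itô and event processes, and for the learning algorithm built on the global Markov property, we refer to Mogensen et al. (2018).

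## SUPPLEMENTARY MATERIAL

### A PROOF OF LEMMA 9

This standard fact is used only in Section 4.

**Lemma 9.** At most countably many times fail to be regular.

*Proof.* As $V$ is finite, it is enough to consider one set $A$. Since $X$ is càdlàg, $\mathcal H_\tau^A$ is countably generated up to null sets, so $L^2(\mathcal H_\tau^A)$ is separable. For each $t$ with $\mathcal F_t^A\ne\mathcal H_t^A$, choose a unit vector $e_t\in L^2(\mathcal F_t^A)$ orthogonal to $L^2(\mathcal H_t^A)$. If $t<u$ are two such times, then $\mathcal F_t^A\subseteq\mathcal H_u^A$, and so $e_t\perp e_u$. An orthonormal family in a separable Hilbert space is countable. □
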